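# The Exact Limit of Robustly Truthful Learning from Many Biased Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A central system that averages the local models of selfish agents, and can neither pay nor audit them, must trade accuracy for truthfulness. Hao and Duan gave a Bayesian mechanism whose error, for uniform scalar parameters with a common mean, is at most 1/4 of the error of ignoring all reports. They asked for the best possible mechanism. We answer this question asymptotically for *robustly truthful* mechanisms, which may be randomized and must remain exactly truthful under all sufficiently small errors in the prior. The dimension is fixed, the number of agents grows, and no weight dominates. The agents are independent, with finitely many finite-variance priors whose densities are locally bounded below on a common convex domain.

For squared Euclidean losses, we determine the exact leading constant of the optimal error. It is given by a semidefinite program and is attained in dominant strategies by yes/no votes along a tight frame. The ratio 1/4 is optimal for a uniform prior on a box in every dimension. We then consider identically distributed agents whose loss Hessians are also private and range over an open set, as in linear regression. Here no robustly truthful mechanism asymptotically removes more than $\pi/2$ times the error that voting along a single direction removes.

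**KEYWORDS:** Truthful learning, Biased agents, Robust mechanism design, Tight frames.

## 1 INTRODUCTION

In federated learning, a central system deploys one model for many agents and would like it to be a weighted average of their local models. Each agent prefers a model close to his own and gains by exaggerating his report. Hao and Duan [11, 12] address this problem without payments. Their PAID mechanism asks each agent for an interval containing his scalar parameter. For uniform parameters with a common mean, its error is at most 1/4 of that of the "babbling" rule, which ignores all reports. They propose to treat vector parameters one coordinate at a time, and they study certain symmetric errors in the system's belief. Their analysis compares PAID with benchmarks, and leaves open how well an arbitrary mechanism can do.

In the social choice literature, deterministic dominant-strategy rules are characterized, under further axioms, as generalized or coordinate-wise medians [3, 16, 19]. Gershkov *et al.* find the Bayesian-optimal deterministic dominant-strategy rule on a line [7], and show that rotating the axes can improve the coordinate-wise median [8]. Jia [16] recently proved this median optimal among deterministic rules in large populations, for the worst-case sum of distances. Randomization can beat deterministic rules for that objective [2]. Gibbard's decomposition of randomized rules [9] concerns ordinal ballots over finitely many alternatives. None of these results bounds the mean square error of all randomized mechanisms for vector parameters.

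Besides, a system never knows the agents' beliefs exactly. Following the local robustness idea of Jehiel *et al.* [15], we require truthfulness for all beliefs in some neighborhood of the prior, however small. Our first question is:

- *Q1. What is the smallest error of a robustly truthful mechanism for a multi-dimensional model, and which mechanism attains it?*

In regression, agents also differ in the curvature of their losses, because their features are private. Work on strategyproof regression such as [5, 14] fixes the features and studies worst-case guarantees. Zhou's impossibility theorem [22] allows private curvature, but treats deterministic rules and does not quantify the loss. Our second question is:

- *Q2. How much can be learned when the curvature is private too?*

Our main results concern fixed dimension and many independent agents, under the assumptions of Section 2.

- *A dominant-strategy mechanism.* We design VOting on a Tight framE (VOTE). It holds yes/no votes along at most $d(d+1)/2$ directions in $\mathbb R^d$, and adds exactly the noise that makes the votes strategically independent.
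- *The exact optimum for squared Euclidean losses.* To leading order, no robustly truthful mechanism beats VOTE (Theorem 5.1). The competing mechanisms need not be deterministic, anonymous, unanimous, continuous or bounded. The priors may be asymmetric and have different means. The proof rests on a new inequality of Cramér–Rao type in which only halfspace votes carry information.
- *An impossibility theorem for private curvature.* Suppose that identically distributed agents have bounded, uniformly strongly convex quadratic loss coefficients, with a density on an open convex set. Then the error removed is asymptotically at most $\pi/2$ times what one direction yields (Theorem 6.1). With isotropic gradients, this is at most a fraction $\pi/(2d)$ of the babbling error.

Section 2 gives the model and Section 3 recalls two benchmarks. Section 4 designs VOTE and Section 5 establishes its optimality. Section 6 treats private curvature, Section 7 works out an example, and Section 8 concludes. The proofs are in the appendices.

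## 2 SYSTEM MODEL & PROBLEM OVERVIEW

### 2.1 System Model of Learning from Biased Agents

We use the two-stage model of [11] with vector parameters. Let $\Omega\subseteq\mathbb R^d$ be open and convex. Each agent $i\in[N]$ has a public weight $w_i>0$, with $\sum_iw_i=1$, and a public class $k(i)\in[K]$.

- Stage I: Agent $i$ independently draws $\theta_i\in\Omega$ from the prior $P_{k(i)}$ and reports a point of $\Omega$.
- Stage II: The system deploys $x\in\mathbb R^d$ by a measurable, possibly randomized, rule to which it has committed.

Agent $i$ minimizes the expectation of $|\theta_i-x|^2$. The system minimizes the mean square error (MSE)
$$L=\mathbb E|\bar\theta-x|^2,\qquad \bar\theta=\sum_iw_i\theta_i .$$

We fix $d$, $\Omega$ and $P_1,\dots,P_K$, and let $N\to\infty$. Write $\varepsilon^2=\sum_iw_i^2$ and $\tilde w_i=w_i/\varepsilon$. We assume the following throughout.

- **(A1)** Each $P_k$ has mean $\mu_k$, finite covariance $\Sigma_k$, and a density $f_k$ that is bounded away from zero on every compact subset of $\Omega$.
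- **(A2)** We have $\max_i\tilde w_i\to0$, $\ \sum_{i:k(i)=k}\tilde w_i^2\to s_k>0$, and $\mu^N:=\mathbb E\bar\theta\to\mu$.

Equal weights with positive limiting class proportions satisfy (A2). Note that $\mu\in\Omega$ and that $\varepsilon\le\max_i\tilde w_i\to0$.

### 2.2 Robust Truthfulness

**Definition 2.1.** A mechanism is *robustly truthful* if the following holds for some $\delta>0$. Suppose that agent $i$ believes the other reports to be independent, with densities $\hat f_j$ satisfying $|\hat f_j-f_{k(j)}|\le\delta f_{k(j)}$. Then reporting $\theta_i$ minimizes his expected loss, for every $i$ and every $\theta_i\in\Omega$.

The radius $\delta$ may shrink with $N$ arbitrarily fast. Every dominant-strategy mechanism is robustly truthful. By the revelation principle, the definition also covers any protocol in which one strategy profile is an equilibrium for all these beliefs. It does not cover approximate truthfulness, or strategies that change with the belief.

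Let $L^*$ be the infimum of $L$ over robustly truthful mechanisms, evaluated under the priors $P_k$.

## 3 TWO BENCHMARK SCHEMES: BABBLING AND COORDINATE-WISE PAID

### 3.1 Benchmark 1: Babbling

The best rule that ignores the reports deploys $\mu^N$. Its MSE is
$$L_1=\sum_iw_i^2\operatorname{tr}\Sigma_{k(i)}=\varepsilon^2\big(\operatorname{tr}\bar\Sigma+o(1)\big),\qquad \bar\Sigma=\sum_ks_k\Sigma_k .$$

### 3.2 Benchmark 2: Coordinate-wise PAID

Suppose that all parameters are uniform on one box, with covariance $\Sigma$. Applying [11, Lemma 5.1] to each coordinate gives
$$L_2=\sum_i\frac{1-w_i}{4-w_i}\,w_i^2\operatorname{tr}\Sigma,\qquad\text{so that}\quad L_2/L_1\to\tfrac14 .$$
PAID's intervals solve indifference equations that involve the agents' beliefs. Our mechanism uses the prior only for accuracy, and is truthful whatever the agents believe.

## 4 OUR NEW MECHANISM DESIGN: VOTE

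### 4.1 Introduction of Our VOTE Mechanism

**Definition 4.1.** A *tight frame* is a finite family of unit vectors $u_l$ with weights $\nu_l>0$ such that $\sum_l\nu_lu_lu_l^\top=I$.

An orthonormal basis with unit weights is a tight frame. So are three equally spaced lines in the plane with weights $2/3$.

**Definition 4.2 (VOTE).** Fix a tight frame.

- Step 1: For each direction $u_l$ and threshold $t\in\mathbb R$, read agent $i$'s report as a vote on whether $z_{il}:=u_l\cdot(\theta_i-\mu^N)$ exceeds $t$. Using the priors, compute
$$Z_l(t)=\sum_iw_i\,\mathbb E[z_{il}\mid\text{agent } i\text{'s vote at }(l,t)].$$
- Step 2: Accept the threshold $t$ if $Z_l(t)>t$. Set
$$I_l(t)=\mathbf 1\{Z_l(t)>t\}-\mathbf 1\{t<0\},\qquad m_l=\int I_l(t)\,dt,\qquad q_l=\int2t\,I_l(t)\,dt .$$
- Step 3: Let $m=\sum_l\nu_lm_lu_l$. With a fair random sign and any fixed unit vector $u_0$, deploy
$$x=\mu^N+m\pm\Big(\sum_l\nu_lq_l-|m|^2\Big)^{1/2}u_0 .$$

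Setting quotas by conditional means follows Gershkov *et al.* [7]. Step 3 is what permits non-orthogonal directions, since it removes all cross terms between votes from an agent's expected loss.

**Proposition 4.3.** *For every $N$ and every tight frame, VOTE is well defined, and truthful reporting minimizes each agent's expected loss whatever the others report.*

### 4.2 Optimization of Our VOTE Mechanism

For $u$ in the unit sphere $\mathbb S$, let $\Omega_u=\{\theta\in\Omega:u\cdot(\theta-\mu)>0\}$. Define
$$v_k(u)=P_k(\Omega_u)(1-P_k(\Omega_u)),\qquad e_k(u)=\int_{\Omega_u}u\cdot(\theta-\mu_k)\,dP_k,\qquad c(u)=\sum_ks_k\frac{e_k(u)^2}{v_k(u)}. \tag{1}$$
Thus $c(u)$ is the average variance of $u\cdot\theta_i$ explained by one bit, namely the side of $\mu$ on which the agent lies. Put
$$G=\max_{\text{tight frames}}\sum_l\nu_lc(u_l)=\min\{\operatorname{tr}A:\ A=A^\top,\ u^\top Au\ge c(u)\text{ for all }u\in\mathbb S\}. \tag{2}$$

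**Proposition 4.4.** *The two optima in (2) agree, and the maximum is attained with at most $d(d+1)/2$ directions. With such a frame, VOTE satisfies $\limsup L/\varepsilon^2\le\operatorname{tr}\bar\Sigma-G$.*

## 5 VOTE PERFORMANCE ANALYSIS AND COMPARISON WITH ALL ROBUST MECHANISMS

### 5.1 The Exact Optimal Error

**Theorem 5.1.** *Under (A1) and (A2),*
$$\lim_{N\to\infty}\frac{L^*}{\sum_iw_i^2}=\operatorname{tr}\bar\Sigma-G .$$
*Hence VOTE is asymptotically optimal among all randomized robustly truthful mechanisms, and in particular among all randomized dominant-strategy mechanisms.*

The lower bound has three parts. First, robustness forces each agent's first-order conditions to hold at almost every profile of the others. Combining these conditions for two agents gives an ultrahyperbolic system, of the kind that John [17] found in integral geometry.

Second, we pass to a Gaussian limit. There the system allows us to change the covariance of the data without changing the mechanism's second moment or its average linear response. We may therefore apply the Cramér–Rao argument at a less favorable covariance than the true one.

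Third, we show by duality that the resulting bound depends only on the variances of halfspace votes. The tight frame emerges from this last step.

### 5.2 Analytical Comparisons with Benchmarks

**Corollary 5.2.** *Let all agents have the same prior, and let $r^*=\lim L^*/L_1$. In every dimension:*

1. *$r^*=1/4$ for the uniform prior on a box, and a deterministic dominant-strategy rule attains it;*
2. *$r^*\ge1/4$ for every centrally symmetric log-concave density;*
3. *$r^*=1-2/\pi$ for every nondegenerate Gaussian prior.*

So PAID's limiting ratio is achievable in dominant strategies, and no robust mechanism improves it by linking coordinates.

Robustness cannot be dropped from Theorem 5.1. Take the prior $\mathcal N(0,I)$ and the familiar device of giving every agent a unit vector (e.g., [6]):
$$x=\mathbb E|\theta|\cdot\sum_iw_i\,\theta_i/|\theta_i| .$$
Under the exact prior, the others' terms have mean zero, so $\mathbb E|x|^2$ does not depend on agent $i$'s report. His true direction is therefore his best report. The MSE is $\varepsilon^2\operatorname{Var}|\theta|\le\varepsilon^2$ by the Gaussian Poincaré inequality, whereas $L^*\sim(1-2/\pi)d\,\varepsilon^2$. Insuring against an arbitrarily small belief error thus costs a factor of order at least $d$.

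## 6 EXTENSION TO INCLUDE PRIVATE CURVATURE

Up to a constant, an agent who runs least squares has the loss
$$\ell_i(x)=x^\top H_ix-2g_i\cdot x,$$
where $H_i$ is the Gram matrix of his features. We now let the pair $(g_i,H_i)$ be private.

Assume that these pairs are i.i.d. on a bounded open convex subset of $\mathbb R^d\times\mathrm{Sym}(d)$, on which $H\succeq h_0I$ for some $h_0>0$. Assume that their density is bounded away from zero on compact subsets, and that $\max_i\tilde w_i\to0$. Definition 2.1 applies to these types unchanged. The system's error is the excess loss
$$L=\mathbb E\Big[\sum_iw_i\ell_i(x)-\min_{x'}\sum_iw_i\ell_i(x')\Big],$$
which would be the MSE if every $H_i$ were $I$.

After an affine change of the model coordinates, $\mathbb EH_i=I$ and $\mathbb Eg_i=0$. Let $\Sigma=\operatorname{Cov}(g_i)$. Babbling deploys $0$ and has error $L_1=\varepsilon^2(\operatorname{tr}\Sigma+o(1))$. Define $c(u)$ by (1) for the law of $g_i$, and put $c^*=\max_uc(u)\le\lambda_{\max}(\Sigma)$.

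**Theorem 6.1.** *Under the assumptions of this section, the optimal error $L^*$ of randomized robustly truthful mechanisms satisfies*
$$c^*\le\liminf_{N\to\infty}\frac{L_1-L^*}{\varepsilon^2}\le\limsup_{N\to\infty}\frac{L_1-L^*}{\varepsilon^2}\le\frac\pi2\,c^* .$$
*The first inequality is achieved in dominant strategies by voting along one direction. In particular,*
$$\liminf_{N\to\infty}\frac{L^*}{L_1}\ge1-\frac\pi2\cdot\frac{\lambda_{\max}(\Sigma)}{\operatorname{tr}\Sigma}.$$

The Hessians may be confined to an arbitrarily small fixed neighborhood of $I$. For example, let $g_i$ be uniform on a cube. With $H_i=I$, the system can remove 3/4 of the babbling error. With any open set of private Hessians, it can remove at most a fraction $\pi/(2d)$.

## 7 CASE STUDY: THREE VOTING DIRECTIONS IN THE PLANE

We return to squared Euclidean losses and show that orthonormal frames do not suffice. Let all agents have the density $(1+\frac12\cos6\alpha)/\pi$ on the unit disc, where $\alpha$ is the polar angle. Then $\operatorname{tr}\Sigma=1/2$, the mean radius is $2/3$, and central symmetry gives $c(u)=(\mathbb E|u\cdot\theta|)^2$.

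The Fourier series of $|\cos\alpha|$ has constant term $2/\pi$ and coefficient $4/(35\pi)$ at $\cos6\alpha$. Hence, for the direction at angle $\beta$,
$$c(u_\beta)=c_0\Big(1+\frac{\cos6\beta}{70}\Big)^2,\qquad c_0=\frac{16}{9\pi^2}.$$
The directions $\beta=0,\pi/3,2\pi/3$ all maximize $c$ and form a tight frame. So $G=2c_0(71/70)^2$ and $r^*\approx0.259$.

In contrast, every orthogonal pair has $c(u)+c(u^\perp)\le2c_0(1+70^{-2})$. Apply Theorem 5.1 with $d=1$ to each coordinate. It shows that running a robustly truthful scalar mechanism on each coordinate of a fixed orthonormal basis gives a limiting ratio of at least $0.279$. Rotating the axes, as in [8], therefore cannot reach the optimum.

## 8 CONCLUSION

For many independent agents in fixed dimension, under (A1) and (A2), we have found the exact leading error of robustly truthful averaging. Votes along a tight frame attain it in dominant strategies. When the agents' curvatures are also private and vary in an open set, learning is limited to a constant multiple of what one direction provides. The sharp constant in Theorem 6.1, and the regime in which $d$ grows with $N$, remain open.

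## A PROOF OF PROPOSITION 4.3

Any vote cast by a point of the open set $\Omega$ has positive prior probability, so $Z_l(t)$ is defined. The conditional mean of $z_{il}$ is at least $\mathbb Ez_{il}$ after a yes and at most $\mathbb Ez_{il}$ after a no. Hence changing a no to a yes never lowers $Z_l(t)$.

Since $\sum_iw_i\mathbb Ez_{il}=0$, we have $Z_l(t)\le0$ if all vote no, and $Z_l(t)\ge0$ if all vote yes. Thus $I_l(t)=0$ for $|t|>\max_i|z_{il}|$, and $m_l,q_l$ are finite. Moreover,
$$q_l-m_l^2=\int2(t-m_l)\big(\mathbf 1\{Z_l(t)>t\}-\mathbf 1\{t<m_l\}\big)dt\ge0 .$$
For a unit vector $\zeta$, Cauchy–Schwarz and the frame identity give $(\zeta\cdot m)^2\le\sum_l\nu_lm_l^2$. So the square root in Step 3 is real.

Given the reports, $x-\mu^N$ has mean $m$ and second moment $\sum_l\nu_lq_l$. Therefore, for every $\theta\in\mathbb R^d$,
$$\mathbb E\big[|\theta-x|^2\mid\text{reports}\big]=|\theta-\mu^N|^2-\sum_l\nu_l\int2\big(u_l\cdot(\theta-\mu^N)-t\big)I_l(t)\,dt. \tag{3}$$
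With $\theta=\theta_i$, the truthful vote maximizes every integrand separately. ∎

## B PROOF OF PROPOSITION 4.4

The function $c$ is continuous. Tight frames have total weight $d$, so they correspond to convex combinations of the points $(uu^\top,c(u))$ whose first component is $I/d$. These points form a compact subset of an affine space of dimension $d(d+1)/2$. The maximum is attained on the boundary of their convex hull. Carathéodory's theorem in a supporting hyperplane gives the bound on the number of directions.

The same argument shows that $G$ is the maximum of $\int c\,d\nu$ over measures $\nu\ge0$ with $\int uu^\top d\nu=I$. The minimum in (2) is the conic dual of this program. It is strictly feasible at a large multiple of $I$, so the two values agree.

Now put $\theta=\bar\theta$ in (3), and condition each integrand on the votes at $(l,t)$. This gives
$$L_1-L=\sum_l\nu_l\Big(\int_0^\infty2\,\mathbb E(Z_l(t)-t)_+\,dt+\int_{-\infty}^02\,\mathbb E(t-Z_l(t))_+\,dt\Big). \tag{4}$$
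Substitute $t=\varepsilon\tau$. For fixed $\tau$, the variable $Z_l(\varepsilon\tau)/\varepsilon$ is a sum of independent centered terms of size $O(\tilde w_i)$, and its variance tends to $c(u_l)$. So it converges in law to $Z\sim\mathcal N(0,c(u_l))$. By Fatou's lemma, the bracket in (4) divided by $\varepsilon^2$ has lower limit at least $\mathbb EZ^2=c(u_l)$. ∎

## C FIRST-ORDER IDENTITIES

From now on, translate so that $\mu=0$. For a mechanism with finite error, define functions of the reports by
$$F_0=\tfrac12\mathbb E[|x|^2\mid\text{reports}],\qquad F_a=\mathbb E[x_a\mid\text{reports}]\quad(1\le a\le d).$$
We use only two facts about them. They are integrable, and an agent of type $\theta$ maximizes the expectation of $\sum_{a\ge1}\theta_aF_a-F_0$.

For $\rho\in C_c^\infty(\Omega)$, put $D_0\rho=\operatorname{div}(\theta\rho)$ and $D_a\rho=\partial_a\rho$ for $a\ge1$.

**Lemma C.1.** *Let the mechanism be robustly truthful, let $\rho,\rho'\in C_c^\infty(\Omega)$, and let $0\le a,b\le d$. For every $i$ and almost all values of the other reports,*
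$$\int F_a\,D_b\rho\,d\theta_i=\int F_b\,D_a\rho\,d\theta_i. \tag{5}$$
*Every linear combination $\Phi$ of $1,F_0,\dots,F_d$ satisfies, for $i\ne i'$ and almost all values of the other reports,*
$$\iint\Phi\,\big[D_a\rho(\theta_i)D_b\rho'(\theta_{i'})-D_b\rho(\theta_i)D_a\rho'(\theta_{i'})\big]d\theta_i\,d\theta_{i'}=0. \tag{6}$$

*Proof.* Fix an admissible belief of agent $i$, and let bars denote expectations over the other reports. His optimal payoff $U$ is a finite convex function on $\Omega$. Almost everywhere, $\bar F_a=\partial_aU$ for $a\ge1$ and $\bar F_0=\theta\cdot\nabla U-U$. Hence, as distributions, $\partial_a\bar F_b=\partial_b\bar F_a$ and $\partial_b\bar F_0=\theta\cdot\nabla\bar F_b$ for $a,b\ge1$. This is (5) averaged over the belief.

The difference of the two sides of (5) is thus an integrable function of the other reports that is orthogonal to $\prod_{j\ne i}(1+h_j(\theta_j))$, for all centered $h_j$ with $|h_j|\le\min(\delta,1)$. By multilinearity, it is orthogonal to all products of bounded functions. So it vanishes almost everywhere.

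By (5), the quantity $\iint F_j\,D_a\rho(\theta_i)D_b\rho'(\theta_{i'})$ is symmetric in $(j,a)$ and in $(j,b)$. It is therefore symmetric in $(a,b)$, which gives (6). ∎

## D AN INFORMATION INEQUALITY FOR TRUTHFUL MECHANISMS

Let $\mathcal D$ be the space of tuples $\varphi=(\varphi^1,\dots,\varphi^K)$ of functions in $C_c^\infty(\Omega)$, each with integral zero. The operators $D_a$ act on tuples $\rho\in C_c^\infty(\Omega)^K$ componentwise, and map them into $\mathcal D$.

Give $\mathcal D$ the norm $\|\varphi\|^2=\sum_k\int(\varphi^k)^2/f_k$. Its completion $\mathcal H$ consists of all tuples for which $\varphi^k/f_k$ is a centered element of $L^2(P_k)$. Indeed, only constants annihilate all test functions of integral zero. Define
$$T_\varphi=\sum_i\tilde w_i\frac{\varphi^{k(i)}(\theta_i)}{\sqrt{s_{k(i)}}\,f_{k(i)}(\theta_i)},\qquad \check\varphi(u)=\Big(\int_{\Omega_u}\varphi^k\Big)_{k\le K}\in\mathbb R^K .$$

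Fix a bounded vector-valued function $h$ that is centered under every $P_k$, and put $R=\sum_iw_ih(\theta_i)$. Fix also a continuous $\eta\ge0$ with $\eta(0)=1$. Theorem 5.1 needs only $h=0$ and $\eta=1$.

**Proposition D.1.** *Let $y_N$ be vector-valued and $\sigma_N$ scalar functions of the reports, all of whose components satisfy (6). Assume that*

- *$\sigma_N\ge|y_N|^2$ and $\sup_N\mathbb E\sigma_N<\infty$;*
- *$Y(\varphi)=\lim\mathbb E[y_NT_\varphi]$ exists for all $\varphi\in\mathcal H$;*
- *$Y(D_0\rho)=0$ for all $\rho$.*

*Put $\mathcal E=\liminf\mathbb E[\sigma_N\eta(R)]$. Then there are a finite even measure $\gamma\ge0$ on $\mathbb S$ and an even field $Q(u)$ of positive semidefinite $K\times K$ matrices, with $\operatorname{tr}Q^2=1$, such that*
$$|Y(\varphi)|^2\le\int|Q\check\varphi|^2d\gamma\quad(\varphi\in\mathcal H),\qquad\int\sum_k(Q^2)_{kk}\,v_k\,d\gamma\le\mathcal E. \tag{7}$$
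*Suppose also that $y_N$ is $\mathbb R^d$-valued and that $Y_a(D_b\rho)=Y_b(D_a\rho)$ for $a,b\ge1$. Then there is an even function $\alpha:\mathbb S\to\mathbb R^K$ with*
$$Y(\varphi)=\int u\,(\alpha\cdot Q\check\varphi)\,d\gamma,\qquad\int|\alpha|^2uu^\top d\gamma\preceq I. \tag{8}$$

The proof occupies the rest of this appendix.

### D.1 Two expansions

Let $V\subset\mathcal D$ be a subspace with orthonormal basis $\varphi_1,\dots,\varphi_n$. Write $T=(T_{\varphi_j})_{j\le n}=\sum_i\tilde w_i\psi_i$, where $\psi_i$ is a bounded centered function of $\theta_i$. Put
$$\Gamma=\sum_i\tilde w_i^2\psi_i\psi_i^\top,\qquad W=(T,\Gamma,R)=\sum_i\xi_i,$$
where $\xi_i$ is agent $i$'s contribution. Then $W$ converges in law to $(Z,I,0)$, with $Z\sim\mathcal N(0,I)$.

With $\tilde w=\max_i\tilde w_i$, we have $\xi_i=\tilde w_i(\psi_i,0,0)+O(\tilde w_i\tilde w)$. Let $\chi$ be a smooth compactly supported function of $W$, and let $\nabla$ act on $T$. Taylor's formula gives, uniformly over all profiles,
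$$\sum_i\tilde w_i\psi_i\,\chi(W-\xi_i)=T\chi-\Gamma\nabla\chi+O(\tilde w). \tag{9}$$
It also gives
$$\chi(W-\xi_i-\xi_j)=\chi(W-\xi_i)+\chi(W-\xi_j)-\chi(W)+\tilde w_i\tilde w_j\psi_i^\top\nabla^2\chi\,\psi_j+O(\tilde w_i\tilde w_j\tilde w).$$
Multiply this by $\tilde w_i\tilde w_j\psi_i^\top\kappa\psi_j$, for a symmetric matrix $\kappa$, and sum over all $i,j$. Every term vanishes unless $T$ lies in a fixed bounded set, so we may substitute (9). The terms with $i=j$ total $\operatorname{tr}(\kappa\Gamma)\chi+O(\tilde w)$. Removing them yields, again uniformly,
$$\sum_{i\ne j}\tilde w_i\tilde w_j\psi_i^\top\kappa\psi_j\,\chi(W-\xi_i-\xi_j)=\mathcal L\chi(W)+O(\tilde w), \tag{10}$$
where
$$\mathcal L\chi=(T^\top\kappa T-\operatorname{tr}\kappa\Gamma)\chi-2T^\top\kappa\Gamma\nabla\chi+\operatorname{tr}(\kappa\Gamma\,\nabla^2\chi\,\Gamma).$$

The next lemma will verify the hypothesis $Y(D_0\rho)=0$ in our applications.

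**Lemma D.2.** *Let $y_N,r_N$ be scalar, with $\sup_N\mathbb Ey_N^2<\infty$ and $\mathbb E|r_N|\to0$. Let $\varphi,\varphi'\in\mathcal D$. Suppose that $\int y_N\varphi^{k(i)}d\theta_i=\int r_N\varphi'^{k(i)}d\theta_i$ almost everywhere, for all $i$. Then $\mathbb E[y_NT_\varphi]\to0$.*

*Proof.* Choose $V\ni\varphi,\varphi'$, and let $z$ be the coordinate vector of $\varphi$. Multiply the hypothesis by $\tilde w_is_{k(i)}^{-1/2}\chi(W-\xi_i)$, which does not depend on $\theta_i$. Sum over $i$ and take expectations. Since (9) is uniformly bounded, we get
$$\mathbb E[y_N\,z\cdot(T\chi-\Gamma\nabla\chi)]\to0 .$$
Take $\chi=\chi_1(\cdot/M)$, with $\chi_1=1$ near $0$. The variables $\Gamma$ and $R$ are bounded, and $T$ is bounded in $L^4$. So $T\chi-\Gamma\nabla\chi\to T$ in $L^2$ as $M\to\infty$, uniformly in $N$. ∎

### D.2 Changing the covariance

We work with symmetric tensors in the algebraic product $\mathcal D\otimes\mathcal D$. Let $\mathcal J$ be the span of the symmetric parts of the tensors
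$$D_a\rho\otimes D_b\rho'-D_b\rho\otimes D_a\rho',\qquad0\le a,b\le d.$$
Put $I_V=\sum_j\varphi_j\otimes\varphi_j$. Let $\mathcal Y$ be the linear functional with $\mathcal Y(\varphi\otimes\varphi)=|Y(\varphi)|^2$.

**Lemma D.3.** *If $C\succeq0$ and $I_V-C\in\mathcal J$, then $\mathcal Y(C)\le\mathcal E$.*

*Proof.* Enlarging $V$ to $V'$ and adding $I_{V'}-I_V$ to $C$ preserves the hypothesis and does not decrease $\mathcal Y(C)$. So we may regard $C$ as a matrix on $V$. Replacing $C$ by $(1-t)C+tI$ and finally letting $t\downarrow0$, we may assume that $C\succ0$.

Put $\kappa=I-C$. By (6), each summand of (10) is orthogonal to $\sigma_N$ and to $y_N$. Hence
$$\mathbb E[\sigma_N\mathcal L\chi(W)]\to0,\qquad\mathbb E[y_N\mathcal L\chi(W)]\to0. \tag{11}$$

We now pass to a Gaussian limit, as in the theory of limit experiments [21]. Choose a subsequence along which $\mathbb E[\sigma_N\eta(R)]\to\mathcal E$, the pair $(W,y_N)$ converges in law to $((Z,I,0),y_\infty)$, and the measures $\mathbb E[\sigma_N\mathbf 1\{W\in\cdot\}]$ converge vaguely.

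Let $p_C$ denote the $\mathcal N(0,C)$ density. Write the restriction of the vague limit to the slice $\{\Gamma=I,R=0\}$ as $p_I(z)\,\sigma(dz)$. Put $y(z)=\mathbb E[y_\infty\mid Z=z]$. Fatou's lemma and Jensen's inequality give
$$\sigma(dz)\ge|y(z)|^2dz,\qquad\int p_I\,d\sigma\le\mathcal E .$$
By uniform integrability, the matrix $J=\mathbb E[y(Z)Z^\top]$ has columns $Y(\varphi_j)$.

In (11), take $\chi$ to be a function of $T$ times a cutoff in $(\Gamma,R)$. After letting $N\to\infty$, shrink the cutoff to the point $(I,0)$. On the slice, $p_I\mathcal L\chi=\operatorname{tr}(\kappa\nabla^2(p_I\chi))$. So $\sigma$ and each component of $y$ solve
$$\operatorname{tr}\nabla^2U=\operatorname{tr}(C\nabla^2U) \tag{12}$$
as distributions on $\mathbb R^n$.

Ásgeirsson's theorem [13, §7.3] states that a smooth solution of $\Delta_z\Phi=\Delta_{z'}\Phi$ on $\mathbb R^n\times\mathbb R^n$ has equal means over the spheres $\{|z|=r,z'=0\}$ and $\{z=0,|z'|=r\}$. Apply it to $\Phi(z,z')=U(z+C^{1/2}z')$, where $U$ is a mollified solution of (12), and then remove the mollification. For every distributional solution $U$ and every radial test function $\phi$, we obtain
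$$\langle U,\phi\rangle=\langle U,(\det C)^{-1/2}\phi(C^{-1/2}\cdot)\rangle .$$

Let $\phi$ be $p_I$ times dilates of a radial cutoff, increasing to $p_I$. With $U=\sigma$, monotone convergence gives $\int p_C\,d\sigma=\int p_I\,d\sigma$. Therefore $\int|y|^2p_C\le\mathcal E$. With $U=\partial_jy$, dominated convergence then gives
$$J=\int y(z)\,z^\top C^{-1}p_C(z)\,dz .$$
The coordinates of $C^{-1/2}z$ are orthonormal in $L^2(p_C)$. Bessel's inequality yields
$$\mathcal Y(C)=\operatorname{tr}(JCJ^\top)\le\int|y|^2p_C\le\mathcal E.\qquad∎$$

### D.3 A quadratic certificate

For a symmetric tensor $\tau$, define
$$\Psi(\tau)=\inf\{\lambda\mathcal E-\mathcal Y(C):\ \lambda>0,\ C\succeq0,\ \tau+C-\lambda I_V\in\mathcal J\text{ for some }V\}.$$
The set is nonempty, as one can take $C=\lambda I_V-\tau$ for large $V$ and $\lambda$. The functional $\Psi$ is positively homogeneous. It is subadditive, because two spaces $V$ can be enlarged to a common one as in Lemma D.3. That lemma also gives $\Psi(0)=0$, so $\Psi$ is finite everywhere.

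By the Hahn–Banach theorem, there is a linear functional $B\le\Psi$. The definition of $\Psi$ gives $\Psi\le0$ on $\mathcal J$, $\ \Psi(-\varphi\otimes\varphi)\le-|Y(\varphi)|^2$, and $\Psi(I_V)\le\mathcal E$. Consequently,
$$B|_{\mathcal J}=0,\qquad B(\varphi\otimes\varphi)\ge|Y(\varphi)|^2,\qquad B(I_V)\le\mathcal E\ \text{ for all }V .$$
So $B$ extends to a positive form on $\mathcal H$ of trace at most $\mathcal E$. Diagonalizing it gives functions $X^k\in L^2(P_k;\ell^2)$ with
$$B(\varphi\otimes\varphi)=|X(\varphi)|^2,\qquad X(\varphi):=\sum_k\int X^k\varphi^k .$$
Since $B$ vanishes on $\mathcal J$,
$$\langle X(D_a\rho),X(D_b\rho')\rangle=\langle X(D_b\rho),X(D_a\rho')\rangle,\qquad0\le a,b\le d. \tag{13}$$

The next two steps extract a measure on halfspaces from (13). They are in the spirit of Crofton representations in Hilbert's fourth problem [1]. We give a direct argument, since $X^k$ is only measurable.

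### D.4 Reduction to directions from the origin

For $0<\lambda\le1$, write $\varphi_\lambda(\theta)=\lambda^{-d}\varphi(\theta/\lambda)$. This lies in $\mathcal D$ whenever $\varphi$ does, because $\Omega$ is convex and contains $0$.

**Lemma D.4.** *For each $\varphi\in\mathcal D$, the vector $X(\varphi_\lambda)$ stays bounded as $\lambda\to0$.*

*Proof.* Fix a class and drop its index. Let $\mathcal K(\theta,\theta')=\langle X(\theta),X(\theta')\rangle$, and let primes denote derivatives in $\theta'$. By (13), for $a,b\ge1$,
$$\partial_a\partial'_b\mathcal K=\partial_b\partial'_a\mathcal K,\qquad\sum_a\theta_a\partial_a\partial'_b\mathcal K=\sum_a\theta'_a\partial_b\partial'_a\mathcal K .$$
Hence $\sum_{a,b}(\theta-\theta')_a(\theta-\theta')_b\,\partial_a\partial'_b\mathcal K=0$.

Pull this equation back by $(z,\omega,t,t')\mapsto(z+t\omega,z+t'\omega)$, with $z,\omega\in\mathbb R^d$. This map is a submersion for $t<t'$. We get $\partial_t\partial_{t'}\mathcal K(z+t\omega,z+t'\omega)=0$ on $\{t<t'\}$. Testing against a countable dense family shows that this holds on almost every line.

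On such a line, the increments of $X$ between Lebesgue points over disjoint intervals are orthogonal. Averaging one endpoint over a shrinking interval extends this to adjacent intervals. By Pythagoras, an increment over a subinterval is no longer than the increment over the whole interval.

Let the closed ball of radius $3r_0$ about $0$ lie in $\Omega$, and let $2\lambda<r_0$. For almost all $|\theta|<\lambda$, $\omega\in\mathbb S$, $r\in(0,2\lambda)$ and $t\in(r_0,2r_0)$, we obtain
$$|X(\theta+r\omega)-X(\theta)|^2\le2|X(\theta+t\omega)|^2+2|X(\theta-t\omega)|^2 .$$
Average uniformly over $\theta,\omega,t$, and over $r$ with density proportional to $r^{d-1}$. The right side is bounded independently of $\lambda$, because $t\omega$ has a bounded density and $X\in L^2_{\rm loc}$. The left side is at least $2^{-d}$ times the mean of $|X(\theta)-X(\theta')|^2$ over pairs in the ball of radius $\lambda$.

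Finally, $\varphi_\lambda$ has integral zero, size $O(\lambda^{-d})$, and support in a ball of radius $O(\lambda)$. The claim follows. ∎

Let $\mathcal R\subset\ell^2$ be the closure of the subspace $\{X(D_0\rho)\}$. Let $X_0$ be the projection of $X$ onto $\mathcal R^\perp$. Since $Y(D_0\rho)=0$,
$$|Y(\varphi)|\le\inf_\rho|X(\varphi+D_0\rho)|=|X_0(\varphi)|\le|X(\varphi)|. \tag{14}$$

We claim that $X(\varphi_\lambda)\to X_0(\varphi)$ weakly. The identity $\varphi_\lambda-\varphi=D_0\int_\lambda^1\varphi_t\,dt/t$ shows that the $\mathcal R^\perp$-component of $X(\varphi_\lambda)$ is always $X_0(\varphi)$.

For the $\mathcal R$-component, recall that every $\varphi\in\mathcal D$ is a sum of terms $\partial_b\rho'$. By (13) and Lemma D.4,
$$\langle X(D_0\rho),X((\partial_b\rho')_\lambda)\rangle=\lambda\,\langle X(\partial_b\rho),X((D_0\rho')_\lambda)\rangle\to0 .$$
Together with the boundedness of $X(\varphi_\lambda)$, this proves the claim.

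For $a,b\ge1$, the identity (13) survives separate dilations of its two arguments. Taking the two weak limits in turn shows that $X_0$ satisfies (13) for $a,b\ge1$. Moreover, $X_0(D_0\rho)=0$ means that $\theta\cdot\nabla X_0^k=0$. So $X_0^k(\theta)=x^k(\theta/|\theta|)$ for some $x^k\in L^2(\mathbb S;\ell^2)$.

### D.5 The halfspace representation

We show that, for suitable $\gamma$ and $Q$,
$$|X_0(\varphi)|^2=\int|Q\check\varphi|^2d\gamma. \tag{15}$$
For $d=1$ this is immediate from $X_0(\varphi)=\sum_k(x^k(1)-x^k(-1))\check\varphi^k(1)$. Let $d\ge2$. We use three published facts.

- **Hemispherical transform** [10, §3.4]. The map $p\mapsto\int_{u\cdot\omega>0}p(\omega)d\omega$ kills spherical harmonics of even degree $n\ge2$. It multiplies those of odd degree $n$ by numbers $\lambda_n\ne0$ satisfying $(n+d)\lambda_{n+2}=-n\lambda_n$.
- **Funk transform** [10, §3.4]. Integration over the equator $u^\perp\cap\mathbb S$ is a bijection on even polynomials.
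- **Moment problem** [20]. A linear functional on polynomials on $\mathbb S$ that is nonnegative on squares is integration against a finite positive measure.

For polynomials $p,p'$ of mean zero on $\mathbb S$, put $\beta^{kl}(p,p')=\langle\int x^kp,\int x^lp'\rangle$. For any polynomial $p$, let $\Delta_ap$ be the restriction to $\mathbb S$ of $\partial_a(|\theta|^{1-d}p(\theta/|\theta|))$.

Take $\rho=\phi(|\theta|)|\theta|^{1-d}p(\theta/|\theta|)$, where $\phi$ is a bump at small positive radii with $\int\phi(r)\,dr/r=1$. Polar coordinates give $\int X_0^k\partial_a\rho=\int x^k\Delta_ap$. So (13) for $X_0$ yields
$$\beta^{kl}(\Delta_ap,\Delta_bp')=\beta^{kl}(\Delta_bp,\Delta_ap'). \tag{16}$$

Let $p$ be a homogeneous harmonic of degree $n$. On $\mathbb S$, the product $\omega_ap$ splits into harmonics $p^++p^-$ of degrees $n\pm1$. Here $p^-=\partial_ap/(2n+d-2)$, and $p^-=0$ if $n=0$. Hence
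$$\Delta_ap=\partial_ap-(n+d-1)\omega_ap=(n-1)p^--(n+d-1)p^+ ,$$
which has mean zero.

Define $\lambda_n$ for even $n\ge2$ by $\lambda_2=1$ and the same recurrence as above. Let $\Lambda$ multiply harmonics of degree $n\ge1$ by $\lambda_n$. The recurrence gives
$$\Lambda\Delta_ap=-(n+d-1)\lambda_{n+1}\,\omega_ap+\text{constant}.$$
Put $\tilde\beta^{kl}(p,p')=\beta^{kl}(\Lambda^{-1}p^\circ,\Lambda^{-1}p'^\circ)$, where $\circ$ subtracts the mean. Then $\tilde\beta^{kl}$ vanishes if either argument is constant. Equation (16) becomes
$$\tilde\beta^{kl}(\omega_ap,\omega_bp')=\tilde\beta^{kl}(\omega_bp,\omega_ap')\qquad\text{for all polynomials }p,p'.$$

Insert $1=\sum_j\omega_j^2$ and apply this identity twice:
$$\tilde\beta^{kl}(\omega_a\omega_bp,p')=\sum_j\tilde\beta^{kl}(\omega_a\omega_bp,\omega_j^2p')=\tilde\beta^{kl}(p,\omega_a\omega_bp').$$
So even factors move freely between the two arguments. It follows that $\tilde\beta^{kl}(p,p')=0$ if either argument is even. If both are odd, then
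$$\tilde\beta^{kl}(p,p')=\mathcal M^{kl}(pp'),\qquad\text{where}\quad\mathcal M^{kl}(p):=\sum_j\tilde\beta^{kl}(\omega_j,\omega_jp).$$
The functional $\mathcal M^{kl}$ vanishes on odd polynomials and is symmetric in $k,l$.

For $z\in\mathbb R^K$, the functional $\sum_{k,l}z_kz_l\mathcal M^{kl}$ is nonnegative on squares of odd polynomials. It is then nonnegative on all squares, since the even part of $p^2$ is $p_{\rm odd}^2+\sum_j(\omega_jp_{\rm even})^2$. So it is given by a positive even measure.

By polarization, $(\mathcal M^{kl})$ is a positive semidefinite matrix of even measures. Write it as $Q^2d\gamma$, where $\gamma$ is its trace. The odd part of $\Lambda p$ is the hemispherical transform of $p$. This proves (15) when the angular marginals $\int\varphi^k(r\omega)r^{d-1}dr$ are polynomials. Both sides are continuous in these marginals in $L^2(\mathbb S)$, so (15) holds on $\mathcal D$, and then on $\mathcal H$.

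### D.6 End of the proof of Proposition D.1

Equations (14) and (15) give the first part of (7). For $z\in\mathbb R^K$, the functional $\varphi\mapsto z\cdot\check\varphi(u)$ has squared norm $\sum_kz_k^2v_k(u)$ on $\mathcal H$. Summing (15) over an orthonormal basis gives the second part of (7), because the trace of $B$ is at most $\mathcal E$.

By (7), the map $Q\check\varphi\mapsto Y(\varphi)$ is a contraction on a subspace of $L^2(\gamma;\mathbb R^K)$. The Riesz theorem gives a $d\times K$ matrix field $A$ with
$$Y(\varphi)=\int AQ\check\varphi\,d\gamma,\qquad\int AA^\top d\gamma\preceq I,$$
whose rows lie in the closure of that subspace. In particular, $A$ is odd, and the rows of $A(u)$ lie in the range of $Q(u)$ almost everywhere.

Let $d\ge2$, and let $\rho$ be supported in class $k$. Since $\int_{\Omega_u}\partial_b\rho=-u_b\int_{u^\perp}\rho$, the symmetry assumption on $Y$ gives
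$$\int\big(u_b(AQ)_{ak}-u_a(AQ)_{bk}\big)\Big(\int_{u^\perp}\rho\Big)d\gamma=0 .$$
The first factor is even. The second can be any even polynomial, by the Funk transform. So the first factor vanishes almost everywhere, and every column of $AQ$ is parallel to $u$.

The matrices $A$ and $AQ$ have the same range. Hence $A=u\alpha^\top$ with $\alpha$ even, which is also trivially true for $d=1$. This proves (8). ∎

## E PROOF OF THEOREM 5.1

Propositions 4.3 and 4.4 give the upper bound. For the lower bound, take robustly truthful mechanisms along a subsequence on which $L/\varepsilon^2$ tends to $\liminf L^*/\varepsilon^2$. Put
$$y_N=\frac{\mathbb E[x-\mu^N\mid\text{reports}]}{\varepsilon},\qquad\sigma_N=\frac{\mathbb E[|x-\mu^N|^2\mid\text{reports}]}{\varepsilon^2},\qquad S=\frac{\bar\theta-\mu^N}{\varepsilon}.$$
Then $\sigma_N\ge|y_N|^2$, and
$$(L_1-L)/\varepsilon^2=2\,\mathbb E[y_N\cdot S]-\mathbb E\sigma_N .$$
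By Cauchy–Schwarz, $\mathbb E\sigma_N$ is bounded. Pass to a further subsequence on which $\mathbb E\sigma_N\to\mathcal E$ and, by weak compactness, $Y$ exists on $\mathcal H$.

Lemma C.1 gives (6) for $y_N$ and $\sigma_N$, and it gives $Y_a(D_b\rho)=Y_b(D_a\rho)$ for $a,b\ge1$. Equation (5) with one index equal to $0$ reads
$$\int(y_N)_b\,D_0\rho\,d\theta_i=\int\big(\tfrac\varepsilon2\sigma_N+\mu^N\cdot y_N\big)\,\partial_b\rho\,d\theta_i .$$
The bracket tends to $0$ in $L^1$, because $\varepsilon\to0$ and $\mu^N\to0$. So Lemma D.2 gives $Y(D_0\rho)=0$, and both parts of Proposition D.1 apply.

Each coordinate $S_a$ equals $T_\varphi$ for the tuple $\varphi^k=\sqrt{s_k}(\theta-\mu_k)_af_k$, which lies in $\mathcal H$. By (7) and (8),
$$\lim\frac{L_1-L}{\varepsilon^2}\le\int\sum_k\Big(2\sqrt{s_k}\,(Q\alpha)_k\,e_k-(Q^2)_{kk}\,v_k\Big)d\gamma .$$
Now $|(Q\alpha)_k|\le|\alpha|\sqrt{(Q^2)_{kk}}$. Completing the square bounds the $k$th summand by $|\alpha|^2s_ke_k^2/v_k$. So the right side is at most $\int c\,|\alpha|^2d\gamma$.

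Any matrix $A$ that is feasible in (2) is positive semidefinite. By (8),
$$\int c\,|\alpha|^2d\gamma\le\int u^\top Au\,|\alpha|^2d\gamma\le\operatorname{tr}A .$$
Minimizing over $A$ bounds the limit by $G$. ∎

## F PROOF OF COROLLARY 5.2

For a prior symmetric about $0$, we have $c(u)=(\mathbb E|u\cdot\theta|)^2$. If the prior is log-concave, then $u\cdot\theta$ is symmetric and unimodal, hence a mixture of centered uniform laws. Jensen's inequality then gives $c(u)\le\frac34u^\top\Sigma u$. So $G\le\frac34\operatorname{tr}\Sigma$, which proves part 2.

For a box, the coordinate frame attains equality. For a coordinate uniform on $(-b,b)$, and $|t|<b$,
$$Z(t)-t=b\Big(\sum_iw_i\mathbf 1\{z_i>t\}-\tfrac12\Big)-\tfrac t2 .$$
This decreases in $t$, so the accepted thresholds form a half-line and $q_l=m_l^2$. Step 3 therefore adds no noise, which proves part 1. In each coordinate, this rule is the known median with uniformly spread phantoms [4, 19]. That one bit per agent survives in large scalar cheap-talk games was observed by Kawamura [18].

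For a Gaussian prior, $c(u)=\frac2\pi u^\top\Sigma u$. Every tight frame then has value $\frac2\pi\operatorname{tr}\Sigma$, which proves part 3. ∎

## G PROOF OF THEOREM 6.1

Write $\bar g=\sum_iw_ig_i$ and $\bar H=\sum_iw_iH_i$. Then $L_1=\mathbb E[\bar g^\top\bar H^{-1}\bar g]$, and
$$L_1-L=\mathbb E[2\bar g\cdot x-x^\top\bar Hx].$$

**Achievability.** Let $u$ maximize $c$. At threshold $t$, agent $i$ votes on whether $u\cdot g_i-t\,u^\top H_iu>0$. Put
$$Z(t)=t+\sum_iw_i\,\mathbb E[u\cdot g_i-t\,u^\top H_iu\mid\text{his vote}].$$
Define $I(t)$, $m$ and $q$ as in Step 2 of VOTE. Deploy $(m\pm\sqrt{q-m^2})\,u$ with a fair sign. Agent $i$'s expected loss is
$$-\int2(u\cdot g_i-t\,u^\top H_iu)\,I(t)\,dt .$$
As in Appendix A, truthful voting is dominant. Equation (4) holds with this single direction. The variable $Z(\varepsilon\tau)/\varepsilon$ is centered and converges in law to $\mathcal N(0,c^*)$. Fatou's lemma gives the first inequality of the theorem.

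**Impossibility.** Use the centered type $\theta=(g,I-H)$, in orthonormal coordinates of a space of dimension $d'=d+d(d+1)/2$. Let $m$ and $M$ be the conditional means of $x$ and $xx^\top$ given the reports. An agent maximizes the expectation of
$$g\cdot m+\langle I-H,M/2\rangle-\operatorname{tr}M/2 .$$
So Appendices C and D apply in dimension $d'$, with $K=1$, $Q=1$, $(F_a)_{a\ge1}=(m,M/2)$ and $F_0=\operatorname{tr}M/2$.

Take mechanisms that approach the upper limit in the theorem. We may assume that $L\le L_1$. Since $\bar H\succeq h_0I$, Cauchy–Schwarz shows that $\mathbb E\operatorname{tr}M/\varepsilon^2$ is bounded.

Put $y_N=m/\varepsilon$, $R=I-\bar H$ and $\eta(R)=\max\{0,\lambda_{\min}(I-R)\}$. Pass to a subsequence on which $Y$ and $\bar M=\lim\mathbb E[\eta(R)M]/\varepsilon^2$ exist. Then
$$\lim\frac{L_1-L}{\varepsilon^2}\le2\lim\mathbb E[y_N\cdot\bar g/\varepsilon]-\operatorname{tr}\bar M. \tag{17}$$

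Since $M/\varepsilon\to0$ in $L^1$, equation (5) and Lemma D.2 give $Y(D_a\rho)=0$ for $a=0$ and for every Hessian coordinate $a$. Pad $y_N$ with zeros in the Hessian coordinates. Then the symmetry required for (8) holds in all $d'$ coordinates.

Proposition D.1, with $\sigma_N=\operatorname{tr}M/\varepsilon^2$, gives a finite signed even measure $\nu=\alpha\gamma$ such that
$$Y(\varphi)=\int u\,\check\varphi(u)\,d\nu(u).$$
By the hemispherical transform, the functions $\check\varphi$ include all odd polynomials. The Hessian coordinates of $Y$ vanish, so $u_a\,d\nu=0$ for those coordinates. Thus $\nu$ is carried by the unit sphere of the $g$-space. Put $\theta$-space variances $v$ as in (1), and let $b=\int\sqrt v\,d|\nu|$. Since $|e|\le\sqrt{c^*v}$ on that sphere,
$$\lim\mathbb E[y_N\cdot\bar g/\varepsilon]=\int e\,d\nu\le\sqrt{c^*}\,b. \tag{18}$$

Now fix $\zeta\in\mathbb R^d$. Apply the first part of Proposition D.1 to the scalar $\zeta\cdot y_N$, with $\sigma_N=\zeta^\top M\zeta/\varepsilon^2$. This is where private curvature matters: every entry of $M$ satisfies (6), and not only its trace. We obtain a measure $\gamma_\zeta$ with
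$$\Big(\int(\zeta\cdot u)\,\check\varphi\,d\nu\Big)^2\le\int\check\varphi^2\,d\gamma_\zeta,\qquad\int v\,d\gamma_\zeta\le\zeta^\top\bar M\zeta .$$
By uniform approximation, $\check\varphi$ may be replaced by any odd continuous function. The measure $(\zeta\cdot u)\,d\nu$ is odd, and $v$ is even, positive and continuous. Taking the supremum over odd continuous functions bounded in absolute value by $\sqrt v$ gives
$$\int|\zeta\cdot u|\sqrt v\,d|\nu|\le(\zeta^\top\bar M\zeta)^{1/2}.$$
Averaging over $\zeta\sim\mathcal N(0,I_d)$ yields $\sqrt{2/\pi}\,b\le(\operatorname{tr}\bar M)^{1/2}$. With (17) and (18),
$$\lim\frac{L_1-L}{\varepsilon^2}\le2\sqrt{c^*}\,b-\frac2\pi b^2\le\frac\pi2\,c^*.\qquad∎$$
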